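# A short proof of asymptotic normality for a robust estimator of the conditional stable tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract** Goegebeur, Guillou and Qin (2023) established the finite-dimensional asymptotic normality of a robust kernel estimator of the conditional stable tail dependence function. They assume a second order tail model, Hölder conditions in the covariate, and rate conditions that make the bias and the error from estimating the margins negligible. We give a short, self-contained proof of their theorem. Two union bounds reduce the estimator to a sum of independent bounded variables, so neither a functional limit theorem nor a uniform consistency theorem for kernel estimators is needed. The proof also removes their structural condition on the kernel and their conditions on the boundary of the covariate support and on global bounds for the covariate density.

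**Keywords** Bahadur representation · Density power divergence · Local estimation · Multivariate extremes · Stable tail dependence function

## 1 Introduction

The stable tail dependence function of Huang (1992) describes how the components of a random vector become large together. When a covariate is observed as well, this function may vary with the covariate and has to be estimated locally. Few observations are both local and extreme, so a handful of outliers can have a large effect. Goegebeur, Guillou and Qin (2023), henceforth GGQ, proposed an estimator that addresses this problem through the minimum density power divergence (MDPD) criterion of Basu et al. (1998). Their main result, Theorem 2 of that paper, gives its finite-dimensional limit distribution when the conditional margins are unknown. The purpose of the present paper is to prove that result by elementary means.

We work in their model, which descends from Ledford and Tawn (1997). Let $(Y^{(1)},Y^{(2)})$ be observed with a covariate $X\in\mathbb R^d$ having density $f_X$ and support $S_X$. Fix an interior point $x_0$ of $S_X$, and write $\mathcal B_{x_0}(s)$ for the closed ball of radius $s$ around $x_0$ in some norm $\|\cdot\|$. The conditional distribution functions $F_j(\cdot|x)$ of $Y^{(j)}$ are continuous. For $x\in S_X$ and $(u,v)\in(0,1]^2$,

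$$
\mathbb P\big(1-F_1(Y^{(1)}|X)\le u,\ 1-F_2(Y^{(2)}|X)\le v\,\big|\,X=x\big)=R(u,v|x)\{1+\delta(u,v|x)\}, \tag{1}
$$

where $R(u,v|x):=u^{d_1(x)}v^{d_2(x)}g(u,v|x)$. The exponents are positive, continuous and sum to one, while $g$ is jointly continuous and homogeneous of order 0 in $(u,v)$. Hence $R$ is continuous and homogeneous of order 1. The remainder $\delta$ has constant sign near the origin and satisfies

$$
\lim_{s\downarrow0}\frac{|\delta(su,sv|x)|}{|\delta(s,s|x)|}=\xi(u,v|x), \tag{2}
$$

uniformly for bounded $(u,v)$ and for $x$ near $x_0$. Here $\xi$ is continuous and homogeneous of order $\beta(x)>0$. The function to be estimated is

$$
L(y_1,y_2|x_0):=\lim_{s\downarrow0}\frac1s\,\mathbb P\big(1-F_1(Y^{(1)}|X)\le sy_1\text{ or }1-F_2(Y^{(2)}|X)\le sy_2\,\big|\,X=x_0\big).
$$

Several papers precede GGQ. Escobar-Bach et al. (2017) treat robust estimation of $L$ without covariates, and Escobar-Bach et al. (2018b) treat covariates without robustness. Local MDPD estimators were developed for the Pickands function by Escobar-Bach et al. (2018a), and for the coefficient of tail dependence by Goegebeur et al. (2020).

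The only earlier proof of the theorem known to us is that of GGQ. It starts from the functional weak convergence of a local tail empirical process and two lemmas leading to the limit law of the random threshold. Six remainder terms are then controlled with a Skorohod construction, Potter-type bounds and a lemma of Goegebeur et al. (2021). A further theorem deals with the MDPD equation. For unknown margins, GGQ impose the kernel condition of Giné and Guillou (2002) and appeal to a rate for the marginal estimators that is uniform in both arguments (Escobar-Bach et al. 2018a, Lemma 3.1). Several of these steps are carried out in a supplement that we have not consulted, so this description follows the published article.

Our proof uses none of these results. It rests on two observations.

- The random threshold and the estimated margins move the rescaled observations by only $O_{\mathbb P}(1/r)$, where $r$ is the rate of convergence. It is therefore enough to control the tail empirical process on intervals of that length. A union bound over $O(r)$ intervals does this, and tightness of the process is never needed.
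- The estimated margins are evaluated only at the sample points in the estimation window. The rate condition of GGQ makes these points few enough for a second union bound.

After these two bounds, a single argument based on monotonicity and calculus covers known and unknown margins together.

The individual devices are classical. The use of a grid, monotonicity and Bernstein's inequality is due to Bahadur (1966), and our inversion of the empirical quantile is in the spirit of Ghosh (1971). Daouia et al. (2011, 2013) derive the limit law of kernel extreme quantiles from a central limit theorem for triangular arrays. Derumigny and Fermanian (2018) use exponential inequalities for kernel estimators of conditional dependence. Enclosing a perturbed empirical distribution function between two shifts of the unperturbed one is a familiar step for residuals and ranks. Our analysis of the criterion follows the patterns of Cramér (1946) and Wald (1949), with an integration by parts that GGQ also use for power functions. For recent linearizations of rank-based tail statistics without covariates, see Bücher et al. (2026) and Bücher and Krali (2026).

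Sect. 2 defines the estimator and states the result for known margins. Sect. 3 states the main theorem, for unknown margins, and Sect. 4 contains some remarks. All proofs are in the Appendix.

## 2 The estimator in case of known margins

For $0<t<1$, put

$$
Z_t:=\min\left\{\frac1{1-F_1(Y^{(1)}|X)},\ \frac t{1-t}\,\frac1{1-F_2(Y^{(2)}|X)}\right\}.
$$

By (1), for $y\ge\max\{1,t/(1-t)\}$,

$$
\mathbb P(Z_t>y|X=x)=G_t(x)\,y^{-1}\{1+\delta_t(y|x)\}, \tag{3}
$$

with $G_t(x):=R(1,\frac t{1-t}|x)$ and $\delta_t(y|x):=\delta(\frac1y,\frac t{(1-t)y}|x)$. Let $U_{Z_t}(n/k|x_0)$ be the $(1-k/n)$-quantile of $Z_t$ given $X=x_0$. The next three assumptions are those of GGQ.

**Assumption $(\mathcal D_t)$** For each $x\in S_X$, the function $|\delta_t(\cdot|x)|$ is normalized regularly varying:

$$
\delta_t(y|x)=C_t(x)\exp\left(\int_1^y\frac{\varepsilon_t(u|x)}u\,du\right),
$$

where $\varepsilon_t(\cdot|x)$ is continuous and tends to $-\beta(x)$ at infinity.

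Regular variation entails $C_t(x)\ne0$.

**Assumption $(\mathcal H_t)$** On $S_X$, the functions $f_X$, $G_t$, $C_t$ and $\varepsilon_t(y|\cdot)$ are Hölder continuous, the last uniformly in $y\ge1$. Their respective exponents are $\eta_{f_X},\eta_{G_t},\eta_{C_t},\eta_{\varepsilon_t}>0$.

**Assumption $(\mathcal K_1)$** The kernel $K$ is a bounded probability density on $\mathbb R^d$ that vanishes outside the unit ball.

Let $y_1,y_2>0$ and $t:=y_1/(y_1+y_2)$. Inclusion–exclusion, (1) and $(\mathcal D_{1-t})$ give

$$
L(y_1,y_2|x_0)=y_1+y_2-y_1G_{1-t}(x_0). \tag{4}
$$

Take $n$ independent copies of $(Y^{(1)},Y^{(2)},X)$ and a bandwidth $h=h_n$, and write $K_h:=h^{-d}K(\cdot/h)$. The threshold is the local empirical quantile

$$
\widehat U:=\inf\left\{y:\ \frac{\sum_{i=1}^nK_h(x_0-X_i)\mathbb 1_{\{Z_{1-t,i}\le y\}}}{\sum_{i=1}^nK_h(x_0-X_i)}\ge1-\frac kn\right\}. \tag{5}
$$

Fix $\alpha>0$ and $\beta>0$, where $\beta$ need not equal $\beta(x_0)$. The relative excesses over $\widehat U$ are modelled by the extended Pareto density of Beirlant et al. (2009),

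$$
p(y;\delta):=\frac{1+\delta\{1-(1-\beta)y^{-\beta}\}}{y^2\{1+\delta(1-y^{-\beta})\}^2},\qquad y\ge1,\quad\delta>\underline\delta:=\max(-1,-1/\beta).
$$

The MDPD estimator $\widehat\delta$ minimizes

$$
\widehat\Delta(\delta):=\frac1k\sum_{i=1}^nK_h(x_0-X_i)\left\{\int_1^\infty p^{1+\alpha}(y;\delta)\,dy-\Big(1+\frac1\alpha\Big)p^\alpha\Big(\frac{Z_{1-t,i}}{\widehat U};\delta\Big)\right\}\mathbb 1_{\{Z_{1-t,i}>\widehat U\}}, \tag{6}
$$

and the estimator of GGQ is

$$
\widehat L_k(y_1,y_2|x_0):=y_1+y_2-y_1\,\frac kn\,\frac{\widehat U}{1+\widehat\delta}. \tag{7}
$$

To describe the limit, set $\varphi(z):=z^{2\alpha}\{(1+\beta)z^\beta-1\}$ and

$$
I:=\int_0^1z^{2\alpha}\{(1+\beta)z^\beta-1\}^2dz=\frac{\beta^2(1+\beta+4\alpha^2+2\alpha\beta)}{(1+2\alpha)(1+2\alpha+\beta)(1+2\alpha+2\beta)},
$$

and define the linear functional

$$
\Lambda(W):=W(1)+\frac1I\int_0^1\{W(z)-zW(1)\}\,\varphi'(z)\,dz .
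$$

Consider points $(y_{1,j},y_{2,j})\in(0,\infty)^2$, $j=1,\dots,J$. Write $t_j:=y_{1,j}/(y_{1,j}+y_{2,j})$ and $G_j:=G_{1-t_j}(x_0)$.

**Theorem 1** *Assume (1), (2), $(\mathcal K_1)$, $(\mathcal D_{0.5})$, $(\mathcal H_{0.5})$ and $f_X(x_0)>0$. For each $j$, assume $(\mathcal D_{1-t_j})$, $(\mathcal H_{1-t_j})$ and $G_j>0$. Let $k\to\infty$, $k/n\to0$, $h\to0$ and $r:=\sqrt{kh^d}\to\infty$ in such a way that, for each $j$,*

$$
h^{\eta_{\varepsilon_{1-t_j}}\wedge\,\eta_{\varepsilon_{0.5}}}\log\frac nk\to0,\qquad r\,h^{\eta_{f_X}\wedge\,\eta_{G_{1-t_j}}}\to0,\qquad r\,\delta_{1-t_j}\big(U_{Z_{1-t_j}}(n/k|x_0)\big|x_0\big)\to0. \tag{8}
$$

*(i) For each $j$, with probability tending to one, the criterion (6) has a unique minimizer on $(\underline\delta,\infty)$. Any sequence of solutions of $\widehat\Delta'(\delta)=0$ that tends to zero in probability equals this minimizer with probability tending to one.*

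*(ii) We have the weak convergence*

$$
r\Big(\widehat L_k(y_{1,j},y_{2,j}|x_0)-L(y_{1,j},y_{2,j}|x_0)\Big)_{j\le J}\rightsquigarrow(\mathbb L_j)_{j\le J},\qquad\mathbb L_j:=-\frac{y_{1,j}G_j}{f_X(x_0)}\Lambda(W_j),
$$

*where $W_1,\dots,W_J$ are centered, jointly Gaussian processes with*

$$
\mathbb E\,W_j(z)W_{j'}(z')=\|K\|_2^2f_X(x_0)\,R\left(\frac z{G_j}\wedge\frac{z'}{G_{j'}},\ \frac{(1-t_j)z}{t_jG_j}\wedge\frac{(1-t_{j'})z'}{t_{j'}G_{j'}}\,\middle|\,x_0\right). \tag{9}
$$

This contains Theorem 1 of GGQ. Their assumption that the conditional distribution function of $Z_{1-t_j}$ is strictly increasing implies $G_j>0$, by (3). Their constant $c$ equals $1/\{If_X(x_0)\}$, and inserting $\varphi'(z)=(1+\beta)(2\alpha+\beta)z^{2\alpha+\beta-1}-2\alpha z^{2\alpha-1}$ gives their expression for $\mathbb L_j$. GGQ define $\widehat\delta$ as a minimizer and analyze it as a consistent solution of the estimating equation. By (i), the conclusion holds under either reading.

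## 3 The estimator in case of unknown margins

With a second bandwidth $c_n\to0$, the margins are estimated by

$$
\widehat F_{n,j}(y|x):=\frac{\sum_{l=1}^nK_{c_n}(x-X_l)\mathbb 1_{\{Y_l^{(j)}\le y\}}}{\sum_{l=1}^nK_{c_n}(x-X_l)},\qquad j=1,2.
$$

Define $\check Z_{1-t,i}$ like $Z_{1-t,i}$, with $\widehat F_{n,j}$ in place of $F_j$. Let $\check L_k$ be obtained from (5)–(7) using these variables. We adopt the conventions $1/0=\infty$ and $p(\infty;\delta)=0$. One more assumption of GGQ is needed.

**Assumption $(\mathcal F_m)$** For $j=1,2$, there are $M_{F_j},\eta_{F_j}>0$ with $\sup_y|F_j(y|x)-F_j(y|x')|\le M_{F_j}\|x-x'\|^{\eta_{F_j}}$ whenever $x,x'\in S_X$.

**Theorem 2** *Assume the conditions of Theorem 1 and $(\mathcal F_m)$. Put $\eta:=\eta_{F_1}\wedge\eta_{F_2}$, and suppose that $c_n\to0$ and*

$$
n\sqrt{\frac{h^d}k}\,\rho_n\to0,\qquad\text{where}\quad\rho_n:=\max\left(\sqrt{\frac{|\log c_n|}{nc_n^d}},\ c_n^\eta\right). \tag{10}
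$$

*Then Theorem 1(i) holds for the criterion based on the $\check Z_{1-t_j,i}$, and*

$$
r\Big(\check L_k(y_{1,j},y_{2,j}|x_0)-L(y_{1,j},y_{2,j}|x_0)\Big)_{j\le J}\rightsquigarrow(\mathbb L_j)_{j\le J}.
$$

This contains Theorem 2 of GGQ. Their condition (9) is our (10) with $|\log c_n|^q$, $q>1$, in place of $|\log c_n|$, and with a smaller exponent $\eta$. It therefore implies (10). We do not need their kernel assumption $(\mathcal K_2)$, their condition (8) on the shape of $S_X$, or their global upper and lower bounds on $f_X$.

## 4 Concluding remarks

The form of the marginal estimators enters the proof only through Lemma 3. By Theorem 3 below, the same limit holds under the conditions of Theorem 1 for any $[0,1]$-valued marginal estimators whose largest error at the sample points with $X_i\in\mathcal B_{x_0}(h)$ is $o_{\mathbb P}(k/(nr))$. These estimators may depend on the sample in any way.

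As in GGQ, the results concern a fixed $x_0$, finitely many points $(y_1,y_2)$ and deterministic tuning parameters. We make no claim about uniformity in these quantities.

## Appendix

We use Lindeberg's central limit theorem and two standard inequalities (see Boucheron et al. 2013, Chapter 2). First, if $S$ is a sum of independent variables with values in $[0,b]$, then $\operatorname{Var}S\le b\,\mathbb ES$, and Bernstein's inequality gives

$$
\mathbb P(|S-\mathbb ES|\ge s)\le2\exp\left(-\frac{s^2}{2b(\mathbb ES+s/3)}\right),\qquad s>0. \tag{11}
$$

Second, if $\zeta$ takes values in an interval of length one, the lemma of Hoeffding (1963) gives

$$
\mathbb Ee^{\lambda\zeta}\le\exp(\lambda\mathbb E\zeta+\lambda^2/8),\qquad\lambda\in\mathbb R. \tag{12}
$$

The conditions of Theorem 1 are in force throughout. We take $n$ large, and $C$ denotes a constant that may change from line to line. Until the last subsection we fix one of the $J$ points and omit its index. Put $f:=f_X(x_0)$, $G:=G_{1-t}(x_0)$ and

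$$
u_n:=\frac{nG}k,\qquad V_i:=\frac{u_n}{Z_{1-t,i}},\qquad w_i:=\frac{K_h(x_0-X_i)}{kf},\qquad\lambda_n:=\frac kn\sum_{i=1}^nw_i.
$$

Note that $0\le w_i\le C/r^2$. For $z\ge0$, let

$$
T_n(z):=\sum_{i=1}^nw_i\mathbb 1_{\{V_i<z\}},\qquad B_n(z):=r\{T_n(z)-z\}.
$$

### Auxiliary results

The first lemma bounds the bias and the variance.

**Lemma 1** *Uniformly in $z\in[0,3]$, we have $\mathbb EB_n(z)=o(1)$ and $\mathbb EB_n(z)^2=O(1)$. Moreover, $r(\lambda_n-1)=o_{\mathbb P}(1)$.*

*Proof* We have $B_n(0)=0$. For $0<z\le3$, writing $x=x_0-hv$, (3) gives

$$
\mathbb ET_n(z)=z\int K(v)\,\frac{f_X(x)G_{1-t}(x)}{fG}\,\{1+\delta_{1-t}(u_n/z|x)\}\,dv.
$$

The fraction is $1+o(1/r)$ uniformly on $\mathcal B_{x_0}(h)$, by $(\mathcal H_{1-t})$ and (8).

For $s\in\{1-t,0.5\}$, Assumptions $(\mathcal D_s)$ and $(\mathcal H_s)$ give

$$
\sup_{x\in\mathcal B_{x_0}(h)}|\delta_s(y|x)|\le C\,y^{Ch^{\eta_{\varepsilon_s}}}|\delta_s(y|x_0)|,\qquad y\ge1. \tag{13}
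$$

By (8), the power of $y$ stays bounded when $y=O(n/k)$. The same assumptions show that $\varepsilon_{1-t}(y|x)<0$ for all $y\ge u_n/3$ and $x\in\mathcal B_{x_0}(h)$. Hence $|\delta_{1-t}(\cdot|x)|$ decreases on that range, and

$$
|\delta_{1-t}(u_n/z|x)|\le|\delta_{1-t}(u_n/3|x)|\le C|\delta_{1-t}(u_n/3|x_0)|.
$$

By (3), the quantile $U:=U_{Z_{1-t}}(n/k|x_0)$ tends to infinity and satisfies $U=u_n\{1+\delta_{1-t}(U|x_0)\}\sim u_n$. Since $\varepsilon_{1-t}(\cdot|x_0)$ is bounded, $|\delta_{1-t}(u_n/3|x_0)|\le C|\delta_{1-t}(U|x_0)|=o(1/r)$. This proves $\mathbb EB_n(z)=o(1)$.

The bound on the weights gives $\operatorname{Var}B_n(z)\le C\,\mathbb ET_n(z)=O(1)$. Similarly, $\mathbb E\lambda_n=1+O(h^{\eta_{f_X}})=1+o(1/r)$ and $\operatorname{Var}\lambda_n\le Ck/(nr^2)=o(r^{-2})$. $\square$

The next lemma is the first union bound.

**Lemma 2** *We have*

$$
\omega_n:=\sup_{z,z'\in[0,2]}\frac{|B_n(z)-B_n(z')|}{1+r|z-z'|}=o_{\mathbb P}(1).
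$$

*Proof* Fix $\epsilon\in(0,1)$ and put $z_l:=l\epsilon/r$. Consider the $O(r)$ cells $[z_l,z_{l+1})$ with $0\le z_l\le2$. Each $S_l:=r\{T_n(z_{l+1})-T_n(z_l)\}$ is a sum of independent variables in $[0,C/r]$. By Lemma 1, $\mathbb ES_l=\epsilon+o(1)$ uniformly in $l$. Thus (11) gives $\mathbb P(|S_l-\epsilon|>\epsilon^2)\le2e^{-\gamma r}$, with $\gamma>0$ independent of $l$ and $n$. With probability tending to one, therefore,

$$
|B_n(z_{l+1})-B_n(z_l)|=|S_l-\epsilon|\le\epsilon^2\quad\text{for all cells}.
$$

On this event, monotonicity of $T_n$ gives $|B_n(z)-B_n(z_l)|\le2\epsilon$ for $z$ in the $l$th cell. The indices of the cells containing $z$ and $z'$ differ by at most $1+r|z-z'|/\epsilon$. Hence

$$
|B_n(z)-B_n(z')|\le4\epsilon+\epsilon^2+\epsilon r|z-z'|,
$$

so that $\omega_n\le5\epsilon$. $\square$

The second union bound handles the estimated margins. Put $\check V_i:=u_n/\check Z_{1-t,i}$.

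**Lemma 3** *Under the conditions of Theorem 2, $\max_{i:w_i>0}|\check V_i-V_i|=o_{\mathbb P}(1/r)$.*

*Proof* Condition (10) says that $r(n/k)\rho_n\to0$. In particular $\rho_n\to0$. Let $s:=A\rho_n$, where the constant $A\ge2\max(M_{F_1},M_{F_2})$ is chosen below. We may assume $s\le1/2$.

Fix $i$ and $j\in\{1,2\}$, and condition on $(X_i,Y_i^{(j)})=(x,y)$ with $x\in\mathcal B_{x_0}(h)$. Put

$$
\kappa_l:=\frac{K((x-X_l)/c_n)}{\sup K}\in[0,1],\qquad\zeta_l:=\mathbb 1_{\{Y_l^{(j)}\le y\}}-F_j(y|x).
$$

If $|\widehat F_{n,j}(y|x)-F_j(y|x)|\ge s$, or if the denominator of $\widehat F_{n,j}(y|x)$ vanishes, then for one of the two signs

$$
\sum_{l=1}^n\kappa_l(\pm\zeta_l-s)\ge0. \tag{14}
$$

Let $l\ne i$. Since $f_X\ge f/2$ near $x_0$, we have $\mathbb E\kappa_l\ge ac_n^d$ with $a:=f/(2\sup K)$. On $\{\kappa_l>0\}$, Assumption $(\mathcal F_m)$ gives $|\mathbb E(\zeta_l|X_l)|\le s/2$. Hence, by (12),

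$$
\mathbb E\big(e^{2s\kappa_l(\pm\zeta_l-s)}\big|X_l\big)\le e^{-\kappa_ls^2+\kappa_l^2s^2/2}\le e^{-\kappa_ls^2/2}\le1-\kappa_ls^2/4.
$$

For $l=i$, the exponential is at most $e$. By independence and Markov's inequality, the conditional probability that (14) holds for some sign is at most

$$
2e\exp\{-(n-1)ac_n^ds^2/4\}\le2e\,c_n^{aA^2/8}\le2e\,c_n^{2\eta},
$$

provided $A$ is chosen with $aA^2\ge16\eta$.

Now integrate over $(x,y)$, use $\mathbb P(X_i\in\mathcal B_{x_0}(h))\le Ch^d$, and sum over $i$ and $j$. Outside an event of probability at most

$$
Cnh^dc_n^{2\eta}\le C\,\frac{n^2h^d}k\,\rho_n^2\to0,
$$

both marginal estimates are defined and have error less than $s$ at every observation with $w_i>0$. Finally,

$$
V_i=u_n\max\Big\{1-F_1(Y_i^{(1)}|X_i),\ \frac t{1-t}\big(1-F_2(Y_i^{(2)}|X_i)\big)\Big\},
$$

and $\check V_i$ is the same expression with estimated margins. Outside the exceptional event, $|\check V_i-V_i|\le Cu_ns=o(1/r)$ for all such $i$. $\square$

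### Linear expansion of the estimator

The following statement covers known and unknown margins at once.

**Theorem 3** *Under the conditions of Theorem 1, let $Z_1^*,\dots,Z_n^*$ be random variables in $(0,\infty]$, with arbitrary dependence, such that $V_i^*:=u_n/Z_i^*$ satisfy*

$$
e_n:=\max_{i:w_i>0}|V_i^*-V_i|=o_{\mathbb P}(1/r).
$$

*Let $U^*$, $\Delta^*$ and $L_k^*$ be given by (5)–(7) with $Z_i^*$ in place of $Z_{1-t,i}$. Then Theorem 1(i) holds for $\Delta^*$, and*

$$
r\{L_k^*(y_1,y_2|x_0)-L(y_1,y_2|x_0)\}=-y_1G\,\Lambda(B_n)+o_{\mathbb P}(1).
$$

*Proof* **Step 1: the threshold.** Put $T_n^*(z):=\sum_iw_i\mathbb 1_{\{V_i^*<z\}}$ and $\theta_n:=u_n/U^*$. On the event $\{\lambda_n>0\}$, whose probability tends to one, (5) reads

$$
\theta_n=\sup\{z>0:T_n^*(z)\le\lambda_n\}.
$$

For $z'\ge0$ we have $T_n((z'-e_n)_+)\le T_n^*(z')\le T_n(z'+e_n)$. Let $A_n\ge0$ be any random sequence that is $O_{\mathbb P}(1)$. By Lemma 2, with probability tending to one,

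$$
\sup_{\substack{z\in[0,1],\ z'\ge0\\ r|z'-z|\le A_n}}\big|r\{T_n^*(z')-z'\}-B_n(z)\big|\le re_n+\omega_n(1+A_n+re_n)=o_{\mathbb P}(1). \tag{15}
$$

Fix $\epsilon>0$. Since $B_n(1)=O_{\mathbb P}(1)$, we may apply (15) with $z=1$ and $z'=z_\pm:=1+\{-B_n(1)\pm\epsilon\}/r$. Together with Lemma 1, this gives $r\{T_n^*(z_\pm)-\lambda_n\}=\pm\epsilon+o_{\mathbb P}(1)$. By monotonicity, $z_-\le\theta_n\le z_+$ with probability tending to one. Thus

$$
r(\theta_n-1)=-B_n(1)+o_{\mathbb P}(1). \tag{16}
$$

Let $E_n(z):=T_n^*(\theta_nz)-z$. Applying (15) with $z'=\theta_nz$ and using (16), we obtain

$$
\sup_{z\in[0,1]}\big|rE_n(z)-\{B_n(z)-zB_n(1)\}\big|=o_{\mathbb P}(1). \tag{17}
$$

In particular $rE_n(1)=o_{\mathbb P}(1)$. Since $B_n(0)=0$, we also have $\sup_{[0,1]}|B_n|\le(1+r)\omega_n$. Therefore $\|E_n\|_\infty:=\sup_{[0,1]}|E_n|=o_{\mathbb P}(1)$.

**Step 2: the criterion near zero.** Let $\mu_n$ put mass $w_i$ at $V_i^*/\theta_n=U^*/Z_i^*$ for each $i$ with $V_i^*<\theta_n$. Then $\mu_n([0,z))=z+E_n(z)$ for $z\in[0,1]$. For any absolutely continuous function $m$ on $[0,1]$, Fubini's theorem gives

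$$
\int m\,d\mu_n-\int_0^1m(z)\,dz=m(1)E_n(1)-\int_0^1m'(z)E_n(z)\,dz. \tag{18}
$$

In the variable $z=1/y$, the extended Pareto density becomes

$$
q_\delta(z):=z^{-2}p(1/z;\delta)=\frac{D_\delta(z)+\beta\delta z^\beta}{D_\delta(z)^2}=\frac d{dz}\,\frac z{D_\delta(z)},\qquad D_\delta(z):=1+\delta(1-z^\beta).
$$

This is a probability density on $[0,1]$, and a positive smooth function of $(\delta,z^\beta)\in(\underline\delta,\infty)\times[0,1]$. Moreover, $q_0=1$ and $\partial_\delta q_\delta(z)|_{\delta=0}=(1+\beta)z^\beta-1$. The criterion takes the form

$$
M_n(\delta):=\frac{\Delta^*(\delta)}f=\int m_\delta\,d\mu_n,\qquad m_\delta(z):=\int_0^1v^{2\alpha}q_\delta^{1+\alpha}(v)\,dv-\Big(1+\frac1\alpha\Big)z^{2\alpha}q_\delta^\alpha(z).
$$

Its deterministic counterpart $M(\delta):=\int_0^1m_\delta(z)\,dz$ satisfies

$$
M(\delta)-M(0)=\int_0^1z^{2\alpha}\psi(q_\delta(z))\,dz,\qquad\psi(q):=q^{1+\alpha}-\Big(1+\frac1\alpha\Big)q^\alpha+\frac1\alpha. \tag{19}
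$$

Here $\psi(1)=0$ and $\psi'(q)=(1+\alpha)q^{\alpha-1}(q-1)$. It follows that $\psi(q)>0$ for $q\ne1$, that $M'(0)=0$, and that $M''(0)=(1+\alpha)I>0$. Choose $\tau\in(0,-\underline\delta)$ so that $M''\ge M''(0)/2$ on $[-\tau,\tau]$.

Uniformly in $|\delta|\le\tau$, the function $\partial_\delta^2m_\delta$ is bounded, and its $z$-derivative is bounded in absolute value by the integrable function $Cz^{2\alpha-1}$. Thus (18) yields

$$
\sup_{|\delta|\le\tau}|M_n''(\delta)-M''(\delta)|\le C\|E_n\|_\infty=o_{\mathbb P}(1).
$$

Next, $\partial_\delta m_\delta|_{\delta=0}$ is a constant minus $(1+\alpha)\varphi$, and its integral is $M'(0)=0$. By (17) and (18),

$$
rM_n'(0)=(1+\alpha)\int_0^1\{B_n(z)-zB_n(1)\}\varphi'(z)\,dz+o_{\mathbb P}(1).
$$

This is $O_{\mathbb P}(1)$, by Lemma 1 and the integrability of $\varphi'$.

Consequently, with probability tending to one, $M_n''\ge M''(0)/4$ on $[-\tau,\tau]$ and $M_n'$ has exactly one zero $\delta_n^*$ in that interval. The mean value theorem gives first $\delta_n^*=O_{\mathbb P}(1/r)$, and then

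$$
r\delta_n^*=-\frac{rM_n'(0)}{M''(0)+o_{\mathbb P}(1)}=-\frac1I\int_0^1\{B_n(z)-zB_n(1)\}\varphi'(z)\,dz+o_{\mathbb P}(1). \tag{20}
$$

Any sequence of zeros of $M_n'$ that tends to zero in probability equals $\delta_n^*$ with probability tending to one.

**Step 3: the global minimum.** This step is needed only to identify $\delta_n^*$ with the minimizer over all of $(\underline\delta,\infty)$. Put $b(\delta):=(1+\beta\delta_+)^\alpha$. We claim that, for some $\gamma>0$,

$$
\begin{aligned}
|M_n(\delta)-M(\delta)|&\le C\,b(\delta)\|E_n\|_\infty&&\text{for all }\delta>\underline\delta,\\
M(\delta)-M(0)&\ge\gamma\,b(\delta)&&\text{for all }\delta>\underline\delta\text{ with }|\delta|\ge\tau.
\end{aligned} \tag{21}
$$

Since $z/D_\delta(z)=\int_0^zq_\delta\le1$, we have

$$
z^2q_\delta(z)\le z\{1+\beta\delta z^\beta/D_\delta(z)\}\le1+\beta\delta_+.
$$

Together with $\int_0^1q_\delta=1$, this gives $|m_\delta|\le Cb(\delta)$. On $(0,1)$, the derivative of $z^2q_\delta(z)$ has the sign of a polynomial in $z^\beta$ of degree at most two, with constant term $2(1+\delta)^2>0$. So $m_\delta$ is monotone on each of at most three intervals covering $[0,1]$, and $\int_0^1|m_\delta'|\le Cb(\delta)$. The first line of (21) now follows from (18).

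For $\delta\ge2$ and $z\in[1-1/\delta,1]$, we have $D_\delta(z)\le2+\beta$, and hence $q_\delta(z)\ge\beta2^{-\beta}(2+\beta)^{-2}\delta$. Also, $\psi(q)\ge q^{1+\alpha}/2$ for large $q$. Restricting the integral in (19) to this interval proves the second line of (21) for all $\delta$ above some $\tau'>\tau$.

It remains to consider the compact set $\{\delta\in[\underline\delta,\tau']:|\delta|\ge\tau\}$. For each $z\in(0,1]$, $q_\delta(z)$ extends continuously to $\delta=\underline\delta$. By Fatou's lemma, the integral in (19) is lower semicontinuous on this set. It is positive there, because $q_\delta$ is continuous at $z=1$ and $q_\delta(1)=1+\beta\delta\ne1$. It is therefore bounded away from zero, which completes the proof of (21).

Since $b(\delta)\ge b(0)=1$, (21) shows that, with probability tending to one,

$$
M_n(\delta)-M_n(0)\ge(\gamma-2C\|E_n\|_\infty)\,b(\delta)>0\qquad\text{whenever }|\delta|\ge\tau.
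$$

Combined with strict convexity on $[-\tau,\tau]$, this makes $\delta_n^*$ the unique global minimizer.

**Step 4: conclusion.** By (4), (7) and $kU^*/n=G/\theta_n$,

$$
r(L_k^*-L)=y_1G\,r\left\{1-\frac1{\theta_n(1+\delta_n^*)}\right\}=y_1G\{r(\theta_n-1)+r\delta_n^*\}+o_{\mathbb P}(1).
$$

Inserting (16) and (20) gives the expansion. $\square$

### Proof of Theorems 1 and 2

Apply Theorem 3 at each of the $J$ points. For Theorem 1, take $Z_i^*=Z_{1-t_j,i}$, so that $e_n=0$. For Theorem 2, take $Z_i^*=\check Z_{1-t_j,i}$, as Lemma 3 permits. This proves assertion (i) in both cases. Writing $B_{n,j}$ for the process $B_n$ at the $j$th point, it remains to show that

$$
\big(f\Lambda(B_{n,j})\big)_{j\le J}\rightsquigarrow\big(\Lambda(W_j)\big)_{j\le J}. \tag{22}
$$

Fix $j,j'$ and $z,z'\in(0,1]$, and let $(a_1,a_2)$ be the two arguments of $R$ in (9). The event that $V_i<z$ at the $j$th point and $V_i<z'$ at the $j'$th point is

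$$
\big\{1-F_1(Y_i^{(1)}|X_i)<ka_1/n,\ \ 1-F_2(Y_i^{(2)}|X_i)<ka_2/n\big\}.
$$

By (1) and continuity of the margins, with $x=x_0-hv$,

$$
f^2\operatorname{Cov}\big(B_{n,j}(z),B_{n,j'}(z')\big)=\int K^2(v)f_X(x)R(a_1,a_2|x)\Big\{1+\delta\Big(\frac{ka_1}n,\frac{ka_2}n\Big|x\Big)\Big\}dv+O\Big(\frac{r^2}n\Big).
$$

The last term comes from the product of the means and tends to zero. By (2) and (13), uniformly in $x\in\mathcal B_{x_0}(h)$,

$$
|\delta(ka_1/n,ka_2/n|x)|\le C|\delta_{0.5}(n/k|x)|\le C|\delta_{0.5}(n/k|x_0)|\to0.
$$

The covariance therefore converges to (9). In particular, (9) is a covariance function. For $j=j'$ it equals $\|K\|_2^2f\,(z\wedge z')$, so each $W_j$ is a multiple of a Brownian motion and may be taken continuous.

The functional $\Lambda$ is integration against a finite signed measure on $(0,1]$. The covariances above are uniformly bounded by Lemma 1. By Fubini's theorem and dominated convergence, the covariance matrix of the left side of (22) converges to that of the right side. Its mean tends to zero, again by Lemma 1. After centering, it is a sum of $n$ independent vectors, each bounded in norm by $C/r\to0$. Lindeberg's condition thus holds, and (22) follows. $\square$
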